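\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Simplifying the proof of the sequential boosting theorem\\
by avoiding the truncated process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Ramdas improve a test supermartingale by inflating its factors and capping it at $1/\alpha$. Their main theorem says that the resulting test keeps level $\alpha$ and never stops later than the original one. Their proof compares both processes with a third, truncated process. We prove the full theorem without this comparison: a boosted process that is below its cap has never been capped, so it is the original process multiplied by a number that is at least one. The same observation gives short proofs of their two-sided guarantees, apart from one explicit tie at the stopping boundary. For discrete data this tie can invalidate the stated type II error bound, as a three-point example shows. Resolving the tie in favor of the cap restores the bound.
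\end{abstract}

\section{Introduction}

Consider first i.i.d.\ observations $X_1,X_2,\ldots$ with density $p_0$ under the null $\Pb_0$ and $p_1$ under the alternative $\Pb_1$. Wald's sequential probability ratio test (SPRT) \cite{wald} monitors
\[
\Lambda_t=\prod_{i=1}^t\lambda(X_i),\qquad \lambda=p_1/p_0 .
\]
Rejecting as soon as $\Lambda_t\geq 1/\alpha$ has level $\alpha$ by Ville's inequality \cite{ville}, and the same is true with any test supermartingale $(M_t)$ in place of $(\Lambda_t)$. Such a test is usually conservative, because the process jumps past the threshold.

\paragraph{The sequential boosting theorem}
Fischer and Ramdas \cite{FR} cap the process at $1/\alpha$ and spend the expectation saved in this way on predictable multipliers $b_t\geq1$. Their Theorem~1 states that the boosted process is again a test supermartingale, that it is at least $M_t$ before the original test rejects, and that it rejects no later. (Numbered statements of \cite{FR} refer to the arXiv version of September 2025.)

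\paragraph{The existing proof}
The only proof we know is the original one. It introduces a process $(M_t^{\mathrm{trunc}})$ that is capped but not boosted, and uses three facts about it: it agrees with $(M_t)$ before rejection, it rejects at the same time, and it is dominated by the boosted process. The third fact is stated without an argument. It is true, but not factor by factor, since a larger process has less room below the cap. Checking it calls for an induction on the two capped recursions, using the monotonicity of the update.

\paragraph{Outline and contributions}
In Section~\ref{sec:one} we replace the third process and its three properties by a single observation, and obtain all conclusions of the theorem under the same assumptions. The original proof is already short, so the saving is one of ingredients (Table~\ref{tab:compare}). In Section~\ref{sec:two} we apply the observation to tests that may also accept the null. There it reduces the comparisons to inclusions of intervals, and it exposes a tie that must be excluded or resolved differently. Section~\ref{sec:discussion} discusses related work. Complete proofs, which use no result of \cite{FR}, are collected in the supplement.

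\begin{table}[h]
\centering
\begin{tabular}{l c c}
 & Proof in \cite{FR} & Proof given here\\ \hline
Auxiliary process & $(M_t^{\mathrm{trunc}})$ & none\\
Auxiliary stopping time & $\tau_{\mathrm{trunc}}$ & none\\
Reason for domination & comparison of two capped recursions & $b_1\cdots b_t\geq1$\\ \hline
\end{tabular}
\caption{Ingredients of the comparison between the boosted and the original test.}
\label{tab:compare}
\end{table}

\paragraph{Relation to existing arguments}
The closest precedent for our observation is in \cite{FR} itself. Their Remark~4 rewrites the two-sided boosted SPRT with thresholds divided by $b_1\cdots b_t$, and their two-sided proofs manipulate these products. Our contribution is to make this representation the starting point, after which the truncated process is no longer needed. The boosting method is theirs, and our treatment of stopping times is the classical one of Doob \cite{doob}.

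\section{Comparing test supermartingales below the cap}\label{sec:one}

Fix $\alpha\in(0,1)$, put $c=1/\alpha$, and let $(\mathcal F_t)$ be any filtration. A test supermartingale is a nonnegative $\Pb_0$-supermartingale starting at one. As in \cite{FR}, we write it as
\[
M_t=\prod_{i=1}^t L_i,\qquad \Ex_0[L_t\mid\mathcal F_{t-1}]\leq1,
\]
with adapted factors $L_t\in[0,\infty]$. One may take $L_t=M_t/M_{t-1}$ with $0/0=0$. The data need not be independent. We use $0\cdot\infty=0$, $1/\infty=0$ and $\inf\emptyset=\infty$.

\subsection{Writing boosting as a capped product}

The update in \cite[Algorithm~1]{FR} multiplies the current value $m$ by $T_\alpha(b_tL_t;m)$, where $T_\alpha(x;m)$ equals $x$ if $mx\leq c$ and $c/m$ otherwise. The boosting factor $b_t\geq1$ is taken as large as possible subject to $T_\alpha(b_tL_t;m)$ having conditional mean at most one. Once the process reaches $c$, it is kept there. Since
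\[
m\,T_\alpha(x;m)=\min(mx,c),
\]
their output $(M_t^{\mathrm{boost}})$ is an instance of the process $(W_t)$ in Algorithm~\ref{alg:boost}. We do not insist that $b_t$ be maximal. The choice $b_t=1$ is always allowed.

\begin{algorithm}[h]
\caption{Sequential boosting \cite{FR}, written as a capped product}\label{alg:boost}
\begin{algorithmic}[1]
\State $W_0=1$
\For{$t=1,2,\ldots$}
 \If{$W_{t-1}=c$}
  \State $W_t=c$
 \Else
  \State Pick an $\mathcal F_{t-1}$-measurable $b_t\in[1,\infty]$ with
  $\Ex_0[\min(b_tL_tW_{t-1},c)\mid\mathcal F_{t-1}]\leq W_{t-1}$
  \State $W_t=\min(b_tL_tW_{t-1},c)$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Reading off the guarantees}

The value $c$ is absorbing. If $W_t<c$, the cap has therefore played no role up to time $t$, and
\begin{equation}\label{eq:key}
W_t=b_1\cdots b_t\,M_t\geq M_t .
\end{equation}
This is the whole comparison. The supermartingale property is the condition imposed on $b_t$. We obtain the following statement, which contains \cite[Theorem~1]{FR}. To allow infinite stopping times, set $W_\infty=\liminf_tW_t$.

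\begin{theorem}\label{thm:main}
Let $(W_t)$ be produced by Algorithm~\ref{alg:boost} from an arbitrary test supermartingale $(M_t)$. Put $\tau_M=\inf\{t\geq1:M_t\geq c\}$ and $\tau=\inf\{t\geq1:W_t\geq c\}$.
\begin{enumerate}
\item[(a)] $W_t\geq\min(M_t,c)$ for every $t$. In particular, $W_t\geq M_t$ for $t<\tau_M$, and $\tau\leq\tau_M$.
\item[(b)] $(W_t)$ is a test supermartingale.
\item[(c)] $\Ex_0[W_\sigma]\leq1$ for every stopping time $\sigma$, and $\Pb_0(\tau<\infty)\leq\alpha$.
\end{enumerate}
\end{theorem}

Part (a) holds for every sequence of factors, so it is also valid under any alternative.

\begin{remark}
Although the proof does not need this, a maximal $b_t\in[1,\infty]$ always exists. Compute the expectation in Algorithm~\ref{alg:boost} from a regular conditional distribution of $L_t$. As a function of the boosting factor it is nondecreasing, and left-continuous by monotone convergence. The supremum of the allowed rational factors is therefore $\mathcal F_{t-1}$-measurable, allowed and maximal.
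\end{remark}

\section{Extending the argument to two-sided tests}\label{sec:two}

We now let the test accept the null as well. Write $B_t=b_1\cdots b_t$, let $\ell_t\in[0,\infty]$ be a predictable lower barrier, and put
\[
\nu_t=\min(\ell_tB_t,c),\qquad
h_t(y)=\begin{cases}0,&y\leq\nu_t,\\ \min(y,c),&y>\nu_t.\end{cases}
\]
The two-sided process of \cite[Section~5]{FR} starts at $W_0=1$ and is absorbed at $0$ and $c$. While $0<W_{t-1}<c$, it satisfies
\begin{equation}\label{eq:two}
W_t=h_t(b_tL_tW_{t-1}),\qquad \Ex_0[W_t\mid\mathcal F_{t-1}]\leq W_{t-1},
\end{equation}
where the inequality is the requirement on the predictable factor $b_t\in[1,\infty]$. The stopping time and the decision are now
\[
\tau=\inf\{t\geq1:W_t\notin(\nu_t,c)\},\qquad \delta=\one\{\tau<\infty,\ W_\tau=c\}.
\]
An interval $(x,y)$ is empty when $x\geq y$.

\subsection{Type I error control with a stop for futility}

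As in \eqref{eq:key}, nothing is truncated before the test stops. The boosted test can thus be described through $(M_t)$ and the upper barrier $u_t=c/B_t$.

\begin{proposition}\label{prop:exit}
Under \eqref{eq:two}, we have $W_t=B_tM_t$ for $t<\tau$, and
\[
\tau=\inf\{t\geq1:M_t\notin(\ell_t,u_t)\}.
\]
On $\{\tau<\infty\}$, $W_\tau=0$ if $M_\tau\leq\min(\ell_\tau,u_\tau)$, and $W_\tau=c$ otherwise. Moreover, $(W_t)$ is a test supermartingale, $\Ex_0[W_\sigma]\leq1$ for every stopping time $\sigma$, and $\Pb_0(\delta=1)\leq\alpha$.
\end{proposition}

The unboosted test continues on $(\ell_t,c)$, which contains $(\ell_t,u_t)$. This gives the comparisons of \cite[Theorem~4]{FR}, with one boundary case set aside.

\begin{theorem}\label{thm:futility}
Assume \eqref{eq:two} with $\ell_t\leq c$ for all $t$. Let $\tau_M=\inf\{t\geq1:M_t\notin(\ell_t,c)\}$ and $\delta_M=\one\{\tau_M<\infty,\ M_{\tau_M}\geq c\}$. Then $W_t\geq M_t$ for $t<\tau$, and $\tau\leq\tau_M$. Also $\delta\geq\delta_M$ outside the event $\{\tau<\infty,\ M_\tau=\ell_\tau=u_\tau=c\}$.
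\end{theorem}

The excluded event is empty if $\ell_t<c$ for all $t$, that is, if the acceptance and rejection regions of the original test are disjoint.

\subsection{Type I and II error control for SPRTs}

Return to i.i.d.\ data with their natural filtration, assume $\Pb_0\neq\Pb_1$, and fix $\beta\in(0,1)$. Following a suggestion they credit to Koolen, Fischer and Ramdas run \eqref{eq:two} twice, with boosting factors $b_t$ and $b_t'$. Write $B_t'=b_1'\cdots b_t'$.
\begin{itemize}
\item The process $(W_t)$ boosts $(\Lambda_t)$ under $\Pb_0$, with cap $1/\alpha$ and lower barrier $\ell_t=\beta B_t'$.
\item The process $(W_t')$ boosts $(1/\Lambda_t)$ under $\Pb_1$, with cap $1/\beta$ and lower barrier $\alpha B_t=1/u_t$.
\end{itemize}
The two continuation intervals, $(\ell_t,u_t)$ and $(1/u_t,1/\ell_t)$, are reciprocal. Hence both processes stop together. They can both end at zero only on the tie
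\[
D=\{\tau<\infty,\ \Lambda_\tau=\ell_\tau=u_\tau\}.
\]
The next result corresponds to \cite[Theorem~6 and Proposition~8]{FR}.

\begin{theorem}\label{thm:both}
In this setting, $\tau\leq\inf\{t\geq1:\Lambda_t\notin(\beta,1/\alpha)\}$, and
\[
\Pb_0(\delta=1)\leq\alpha,\qquad \Pb_1(\delta=0)\leq\beta+\Pb_1(D).
\]
The same conclusions hold without the term $\Pb_1(D)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\lambda(X_1)$ has no atom in $(0,\infty)$ under $\Pb_1$;
\item[(ii)] for both processes, $h_t$ is redefined to send the cap to itself even when $\nu_t$ equals the cap, and \eqref{eq:two} is imposed with this definition.
\end{enumerate}
\end{theorem}

Theorem~6 of \cite{FR} is stated without the term $\Pb_1(D)$. With the truncation rule used there, the term cannot be dropped in general.

\begin{example}\label{ex:tie}
Let $\alpha=\beta=1/20$, and let three outcomes have probabilities
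\[
p_0=(0.10,\,0.85,\,0.05),\qquad p_1=(0.05,\,0.85,\,0.10),
\]
so that $\lambda=(1/2,1,2)$. Take $b_1=b_1'=20$. Both processes then have $\nu_1=20$, and on the three outcomes
\[
W_1=(0,0,20),\qquad W_1'=(20,0,0).
\]
Both constraints hold with equality: $\Ex_0[W_1]=\Ex_1[W_1']=1$. The factors are maximal, since a factor above $20$ would send the middle outcome to the cap. Yet the test stops at time one and accepts with $\Pb_1$-probability $0.9=\beta+\Pb_1(D)$.
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection{Earlier uses of capping and boosting}

Boosting by truncation and rescaling was introduced for multiple testing by Wang and Ramdas \cite{WR}. Koning \cite{koning} studies optimal capped e-values, and \cite{FR} credits him with the log-optimality of multiplicative boosting. Koning and van Meer \cite{KvM} write the unboosted SPRT as $\min(\alpha\Lambda_t,1)$, which up to scale is the lower bound in Theorem~\ref{thm:main}(a). We make no optimality claim here.

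\subsection{Other treatments of overshoot}

Ramdas et al.\ \cite{RRLK} connect admissibility of sequential tests to martingales without overshoot. They dominate a given test by a Doob martingale, which is in general a different process from the boosted one. De la Pe\~na et al.\ \cite{dlP} use the telescoping sum that also appears in \eqref{eq:telescope} to account exactly for the slack in Ville's inequality. They then lower the threshold and leave the process unchanged.

\section{Summary}

Until it stops, a boosted process equals $b_1\cdots b_tM_t$. This identity and the defining constraint on $b_t$ prove the main theorem of Fischer and Ramdas in full, with no auxiliary process. For two-sided tests, the identity turns the comparisons into statements about nested or reciprocal intervals. It also isolates the tie that must be excluded, or resolved in favor of the cap, to guarantee type II error control.

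\clearpage
\begin{center}{\Large\bfseries Supplementary material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $W_t\neq c$, then none of $W_1,\ldots,W_t$ equals $c$, because $c$ is absorbing. Each minimum so far was thus its first argument, and $W_t=b_1\cdots b_tM_t\geq M_t$. Hence $W_t\geq\min(M_t,c)$ always. Take $t<\tau_M$ for the first consequence, and $t=\tau_M$, when finite, for the second.

(b) The inequality $\Ex_0[W_t\mid\mathcal F_{t-1}]\leq W_{t-1}$ is the condition on $b_t$ if $W_{t-1}<c$, and is trivial if $W_{t-1}=c$.

(c) Since $0\leq W_t\leq c$ and $\{\sigma\geq t\}\in\mathcal F_{t-1}$, part (b) gives
\begin{equation}\label{eq:telescope}
\Ex_0[W_{\min(\sigma,n)}]=1+\sum_{t=1}^n\Ex_0\big[\one\{\sigma\geq t\}(W_t-W_{t-1})\big]\leq1 .
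\end{equation}
Fatou's lemma yields $\Ex_0[W_\sigma]\leq1$. For $\sigma=\tau$ this gives $c\,\Pb_0(\tau<\infty)\leq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exit}]
The map $h_t$ is the identity on $(\nu_t,c)$ and sends every other point to $0$ or $c$, where the test stops. Hence $W_t=B_tM_t$ for $t<\tau$, and $W_t=h_t(B_tM_t)$ for finite $t$ with $1\leq t\leq\tau$. If $B_t<\infty$, division by $B_t$ turns the thresholds $\nu_t$ and $c$ into $\min(\ell_t,u_t)$ and $u_t$, which gives the stated stopping rule and terminal value. If $B_t=\infty$, then $u_t=0$, and $W_t$ is $0$ or $c$ according as $M_t=0$ or $M_t>0$, again as stated.

The supermartingale property is the inequality in \eqref{eq:two}. Finally, \eqref{eq:telescope} and Fatou's lemma give $\Ex_0[W_\sigma]\leq1$, and so $c\,\Pb_0(\delta=1)\leq\Ex_0[W_\tau]\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:futility}]
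The first two claims follow from Proposition~\ref{prop:exit}, since $B_t\geq1$ and $u_t\leq c$. Suppose $\delta_M=1$ and $\delta=0$. Then $\tau\leq\tau_M<\infty$ and $M_\tau\leq\min(\ell_\tau,u_\tau)$, so the original test also stops at $\tau$. As it rejects, $c\leq M_\tau\leq\min(\ell_\tau,u_\tau)$. Both barriers are at most $c$, so $M_\tau=\ell_\tau=u_\tau=c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Proposition~\ref{prop:exit} gives the type I bound, and also the bound on $\tau$ because $(\ell_t,u_t)\subseteq(\beta,1/\alpha)$. From now on we work under $\Pb_1$. Since $\Pb_0\neq\Pb_1$, Cauchy--Schwarz gives $\rho=\int\sqrt{p_0p_1}<1$. By Markov's inequality,
\[
\Pb_1(\tau>t)\leq\Pb_1(\Lambda_t^{-1/2}>\alpha^{1/2})\leq\alpha^{-1/2}\rho^t,
\]
so $\tau$ is almost surely finite.

Apply Proposition~\ref{prop:exit} to $(W_t')$. Its barriers are $1/u_t$ and $1/\ell_t$, so it also stops at $\tau$. Moreover, $\Pb_1(W_\tau'=1/\beta)\leq\beta$, and $W_\tau'=1/\beta$ unless $\Lambda_\tau\geq\max(\ell_\tau,u_\tau)$. On the other hand, $\delta=0$ means $\Lambda_\tau\leq\min(\ell_\tau,u_\tau)$. The two inequalities hold together only on $D$. Therefore
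\[
\Pb_1(\delta=0)\leq\Pb_1(W_\tau'=1/\beta)+\Pb_1(D)\leq\beta+\Pb_1(D).
\]

(i) On $D\cap\{\tau=t\}$ we have $\ell_t=u_t\in[\beta,1/\alpha]$ and $\Lambda_{t-1}\in(0,\infty)$. Thus $\lambda(X_t)$ equals the $\mathcal F_{t-1}$-measurable value $\ell_t/\Lambda_{t-1}\in(0,\infty)$. By independence, this has probability zero for each $t$.

(ii) The modified $h_t$ is still the identity on $(\nu_t,c)$ and takes values in $\{0,c\}$ elsewhere. The proofs of the stopping rule and of the bounds on the probability of reaching the cap are therefore unchanged. Also, $\delta=0$ still implies $\Lambda_\tau\leq\min(\beta B_\tau',u_\tau)$, and hence $B_\tau'/\Lambda_\tau\geq1/\beta$. The modified rule now forces $W_\tau'=1/\beta$, so $\Pb_1(\delta=0)\leq\beta$.
\end{proof}

\end{document}
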